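# A branch-and-bound lower bound and a faster exact algorithm for sparse matrix bipartitioning with fixed volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Knigge and Bisseling accelerated exact sparse matrix bipartitioning by adding a flow bound and a packing bound to a search that marks rows and columns red, blue or cut. We ask how much sharper bounds can achieve on a matrix with $N$ nonzeros, when the imbalance and the permitted communication volume $M$ are fixed.

For every $\eta>0$ and all large $M$, we construct matrices on which this search needs $\Omega(N^{(1-\eta)M})$ nodes. This holds for every branching order, even if each node also solves a sum-of-squares relaxation whose level is a small constant fraction of $M$. The exponent of exhaustive enumeration is $M+O(1)$.

We then give a different algorithm with exponent $\omega(M-\lambda)/6+O(1)$. Here $\omega<2.4$ is the matrix multiplication exponent, and $\lambda$ is the volume certified by the flow bound for a given partial assignment. For the problem of counting solutions, we show that the optimal exponent equals that of counting the solutions of $M$-variable constraint problems, up to an absolute additive constant. No unproved complexity hypothesis is used.

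## 1 Introduction

To multiply a sparse matrix by a vector on two processors, one divides the nonzeros into two parts of similar size. Every row or column that meets both parts costs one word of communication. Optimal divisions are the yardstick for heuristic partitioners, so it matters how quickly they can be found.

Pelt and Bisseling [1] gave a branch-and-bound algorithm that marks each row and column red, blue or cut. Knigge and Bisseling [2], drawing on Delling et al. [3], replaced its local bounds by global flow and packing bounds and gained an order of magnitude in speed. They also proved NP-completeness. Mumcuyan et al. [4] tuned the branching order. The hardest matrices solved in [2] tend to have larger volume, which suggests measuring running time by the exponent of $N$ as a function of the volume. Can sharper bounds or better orders lower this exponent?

Formally, let $A$ have $N$ nonzeros and fix a rational $\epsilon\in[0,1)$. We seek a partition $A=A_1\cup A_2$ with

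$$|A_i|\le K:=\left\lfloor(1+\epsilon)\lceil N/2\rceil\right\rfloor,\qquad i=1,2, \tag{1}$$

such that at most $M$ rows and columns meet both parts. Throughout, $M$ is fixed. Multiplicative constants may depend on $M$ and the other fixed parameters, but **every $O(1)$ in an exponent is absolute**.

We prove three results.

1. For each $\eta>0$ there is a $\gamma>0$ such that, for large $M$, red/blue/cut branching needs $\Omega(N^{(1-\eta)M})$ nodes in the worst case. The search may use any order, the flow and packing bounds, and the sum-of-squares relaxation of level $\lfloor\gamma M\rfloor$ (Theorem 2.7).
2. The problem can be solved in time $O(N^{\omega(M-\lambda)/6+O(1)})$, starting from any partial assignment whose cut vertices and flow bound add up to $\lambda$ (Theorem 3.6). One may always take $\lambda=0$. In contrast, deciding whether the packing bound is attained is W[1]-hard (Theorem 2.9).
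3. The optimal exponent for counting solutions is $\tau(M)\pm O(1)$, where $\tau(M)$ is the exponent for counting the solutions of a constraint problem with $M$ variables (Theorem 3.6).

Since $\omega<2.4$ [5], the coefficient $\omega/6$ is below $0.4$. The recently announced bound $\omega\le9/4$ [6] gives $3/8$. We do not claim that $\omega/6$ is optimal. The hypotheses once used for such claims, including the Exponential Time Hypothesis and the clique hypotheses, were reported false in 2026; see [7, 8].

The closest earlier result is due to Papp, Anegg and Yzelman [9]. They showed W[1]-hardness with respect to the volume and solved the problem by enumerating cut sets, which here takes time $O(N^{M+O(1)})$. We know of no earlier exact algorithm with a smaller coefficient of $M$. For balanced vertex separators, hardness goes back to Marx [10]. Faster algorithms exist if the balance is relaxed [11] or the number of components is bounded [12]. Bisection by edge cuts is fixed-parameter tractable, and we use a decomposition developed for it by Cygan et al. [13]. Anand, Kipouridis and Węgrzycki [14] and Kumabe [15] count edge cuts over such decompositions by Möbius inversion, a tool that we also use.

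Lower bounds for branch-and-bound with linear relaxations have a long history [16, 17]. Ours adapts the sum-of-squares constructions of Grigoriev [18], Schoenebeck [19] and Tulsiani [20], in the spirit of their application to densest subgraphs by Bhaskara et al. [21].

Section 2 contains the lower bounds, Section 3 the algorithm, and Section 4 the remaining questions.

## 2 Hardness results

### 2.1 Preliminaries

As in [2], we identify $A$ with a bipartite graph $G=(V,E)$ whose vertices are the nonempty rows and columns and whose edges are the nonzeros. Write $e(X)$ for the number of edges with an endpoint in $X$.

An *assignment* partitions $V$ into red, blue and cut vertices $R,B,C$, with no edge between $R$ and $B$. Its *volume* is $|C|$, and it is *balanced* if $e(R),e(B)\le K$. Since $2K\ge N$, the edges inside $C$ can then be distributed so that (1) holds. Our problem is therefore the following.

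> **$\epsilon$-Matrix Bipartition**
> **Input:** A bipartite graph $G$ with $N$ edges.
> **Question:** Is there a balanced assignment of volume at most $M$?

A *partial assignment* $(R_0,B_0,C_0)$ leaves some vertices unassigned. We recall the two bounds of [2].

The *flow bound* $\varphi$ is the maximum number of disjoint paths of unassigned vertices that lead from a neighbour of $R_0$ to a neighbour of $B_0$. We put $\lambda=|C_0|+\varphi$.

For a *packing bound*, take disjoint connected sets $V_i$ of unassigned vertices, each containing a neighbour of $R_0$. Take disjoint sets $E_i$ of edges that touch $V_i$ and avoid $R_0\cup B_0$. The bound is the least number of indices that must be discarded to make $e(R_0)+\sum_i|E_i|\le K$. The blue version is symmetric.

The total bound in [2] is the sum of $|C_0|$, a flow bound and at most four packing bounds, all on mutually disjoint vertex sets. (There is one packing bound per colour, and the local version treats rows and columns separately.)

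Both of our constructions set the capacity $K$ by padding.

**Lemma 2.1.** *Let $H$ have $W$ edges and let $0\le D\le(1-\epsilon)W/2$ be an integer. By adding at most $W$ isolated edges we can achieve $K\in\{W-D,\,W-D+1\}$.*

*Proof.* Let $h$ be the least integer with $\lfloor(1+\epsilon)h\rfloor\ge W-D$. Then $W/2\le h\le W$. Pad to $N=2h$ edges, and note that $\lfloor(1+\epsilon)h\rfloor$ grows in steps of at most two. ∎

Next we describe a much stronger way to prune. A function on maps $V\to\{\text{red},\text{blue},\text{cut}\}$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ vertices. A map solves the problem and extends a given partial assignment exactly when the following *constraint functions* are nonnegative:

- $M-|C|$, $K-e(R)$ and $K-e(B)$;
- for each edge, minus the indicator that it joins $R$ to $B$;
- for each assigned vertex, minus the indicator that its state differs from the prescribed one.

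**Definition 2.2.** A *level-$d$ solution* is a linear functional $\tilde{\mathbb E}$ on real functions of degree at most $4d$ such that $\tilde{\mathbb E}1=1$ and

$$\tilde{\mathbb E}[f^2g_1\cdots g_j]\ge0$$

for all $f$ of degree at most $d$, all $0\le j\le d$, and all constraint functions $g_1,\dots,g_j$.

A *level-$d$ search tree* has the empty partial assignment at its root. An internal node picks any unassigned vertex and has one child for each consistent state of that vertex. A node may be a leaf only if it is a complete assignment, or a total bound as above exceeds $M$, or it has no level-$d$ solution.

This relaxation contains the Lasserre constraints with multipliers of degree $d$. It also contains the Sherali–Adams constraints, because an indicator is its own square. Up to rounding, it already implies the combinatorial bounds.

**Proposition 2.3.** *If $\tilde{\mathbb E}$ is a level-2 solution, every total bound is less than $\tilde{\mathbb E}|C|+4$.*

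*Proof.* On any two vertices, $\tilde{\mathbb E}$ is a true probability distribution over consistent states. Let $\kappa_v=\Pr[v\text{ cut}]$. For an edge $uv$,

$$\Pr[v\text{ not red}]\le\Pr[u\text{ not red}]+\kappa_v .$$

Summing along a flow path shows that it carries $\kappa$-mass at least one. So does each vertex of $C_0$.

For a red packing bound of value $p$, put $y_i=\min(1,\sum_{v\in V_i}\kappa_v)$. By the same inequality, each edge of $E_i$ touches $R$ with probability at least $1-y_i$. Hence

$$K\ge e(R_0)+\sum_i(1-y_i)|E_i|.$$

If $\sum_iy_i\le p-1$, discarding the $p-1$ largest sets would suffice. Thus $p<1+\sum_iy_i$. The blue case is the same, and adding over the disjoint vertex sets proves the claim. ∎

### 2.2 Branch and bound needs $N^{(1-\eta)M}$ nodes

We first outline the construction. We build a block in which cutting rows releases few nonzeros from the red side. The relaxation, however, believes that about $\eta M/2$ cuts release very many. We then join many copies of this block. As long as one copy is untouched, almost all of the volume can be wasted anywhere else without the relaxation noticing.

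Fix $\eta\in(0,1)$ and a prime $q\ge\max(11,4/\eta)$. Put

$$r=\lceil\eta M/2\rceil,\qquad m=2q^3M,$$

so that $r\le M$ and $rq\ge2M$.

**Definition 2.4.** A *system* consists of $m$ tests on a vector $x\in\mathbb F_q^r$. Test $i$ has one *slot* for each $j\in\mathbb F_q$, holding an index $v_{ij}\in[r]$ and a shift $z_{ij}\in\mathbb F_q$. It is *passed* if there are $a,b\in\mathbb F_q$ with

$$x_{v_{ij}}=a+bj+z_{ij}\quad\text{for all }j. \tag{2}$$

The *rows* of the system are the pairs in $[r]\times\mathbb F_q$. The *pattern* $(i,a,b)$ consists of the rows $(v_{ij},\,a+bj+z_{ij})$ for $j\in\mathbb F_q$.

**Lemma 2.5.** *There are $\alpha=\alpha(q)>0$ and a system such that:*

*(a) any $s\le M$ rows contain at most $q^3s$ patterns;*

*(b) among the slots of any $s$ tests, $1\le s\le\alpha r$, fewer than $5s/4$ repeat the index of an earlier slot.*

*Proof.* Choose all indices and shifts independently and uniformly.

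For (a), fix $s$ rows with $1\le s\le M$. A given pattern lies inside them with probability $(s/rq)^q\le2^{-q}(s/M)^2$. Since $q^22^{-q}\le1/(4\mathrm e)$, the expected number of patterns inside is $\mu\le ms^2/(4\mathrm eM^2)$. The tests contribute independently, each at most $q^2$ patterns. For $t=q^3s=ms/(2M)$, the Chernoff bound gives

$$\Pr[\text{at least }t\text{ patterns}]\le(\mathrm e\mu/t)^{t/q^2}\le(s/2M)^{qs}.$$

There are at most $(\mathrm eqM/s)^s$ sets of $s$ rows. So (a) fails for this $s$ with probability at most $(\mathrm eq2^{-q})^s\le4^{-s}$.

For (b), expose the slots in order. Each is a repeat with conditional probability at most $qs/r$. Since $m\le q^4r$, the failure probability for a given $s\le r/q$ is at most

$$(\mathrm em/s)^s\,2^{qs}\,(qs/r)^{5s/4}\le\left(c\,(s/r)^{1/4}\right)^s,\qquad c=\mathrm e\,2^qq^{21/4}.$$

For $s\le\alpha r$ with $\alpha=(4c)^{-4}$, this is at most $4^{-s}$. All failure probabilities together sum to at most $2/3$. ∎

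Fix such a system, and let $\pi_i(x)$ indicate that test $i$ is passed. Degrees of functions of $x$ are defined as before, with coordinates in place of vertices. The next lemma is the argument of [18–20], which we include for completeness.

**Lemma 2.6.** *Let $\Delta=\lfloor\alpha r/4\rfloor\ge q$. There is a linear functional $\Lambda$ on real functions of $x$ of degree at most $\Delta$ such that $\Lambda1=1$ and*

$$\Lambda[f^2]\ge0\ \text{ if }\deg f\le\Delta/2,\qquad \Lambda[f\pi_i]=\Lambda[f]\ \text{ if }\deg f\le\Delta-q.$$

*Proof.* Let $Y=\{y\in\mathbb F_q^q:\sum_jy_j=\sum_jjy_j=0\}$. Every nonzero element of $Y$ has at least three nonzero entries. For $y=(y_1,\dots,y_m)\in Y^m$, let $|y|$ count the nonzero $y_i$, and put

$$u(y)=\sum_{i,j}y_{ij}\,\mathbf e_{v_{ij}}\in\mathbb F_q^r,\qquad z(y)=\sum_{i,j}y_{ij}z_{ij}.$$

Suppose $|y|\le\alpha r$. At least $3|y|$ slots have nonzero coefficients. By Lemma 2.5(b), at most $5|y|/2$ slots of the tests involved share their index with another such slot. Hence

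$$|\operatorname{supp}u(y)|\ge|y|/2. \tag{3}$$

Call a vector $u$ with support size at most $\Delta$ *derivable* if $u=u(y)$ for some $y$ with $|y|\le\alpha r$. By (3), we then have $|y|\le2\Delta$. Applying (3) to a difference shows that $y$ is unique. Moreover, a sum or difference of two derivable vectors is derivable whenever its support size is at most $\Delta$.

Let $\zeta=\exp(2\pi\mathrm i/q)$ and $\chi_u(x)=\zeta^{u\cdot x}$. Define $\Lambda\chi_u=\zeta^{z(y)}$ if $u=u(y)$ is derivable, and $\Lambda\chi_u=0$ otherwise. Then $\Lambda1=1$, and $\Lambda$ is real on real functions.

Among vectors with support size at most $\Delta/2$, having a derivable difference is an equivalence relation. The matrix $(\Lambda\chi_{u-u'})$ is block diagonal over its classes. In a class with representative $u_0$, its entries are $\Lambda\chi_{u-u_0}\cdot\overline{\Lambda\chi_{u'-u_0}}$. The matrix is therefore positive semidefinite, which gives $\Lambda[f^2]\ge0$.

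Finally, $\pi_i$ is the average of $\zeta^{-z(y)}\chi_{u(y)}$ over all $y$ supported on test $i$. If $u$ has support size at most $\Delta-q$, then $u$ is derivable exactly when $u+u(y)$ is, and $\Lambda\chi_{u+u(y)}=\zeta^{z(y)}\Lambda\chi_u$. Thus $\Lambda[\chi_u\pi_i]=\Lambda\chi_u$. ∎

**Theorem 2.7.** *For every $\eta\in(0,1)$ there are $\gamma>0$ and $M_0$ with the following property. For every $\epsilon\in[0,1)$ and fixed $M\ge M_0$, there are arbitrarily large matrices with optimal volume greater than $M$ on which every level-$\lfloor\gamma M\rfloor$ search tree has $\Omega(N^{(1-\eta)M})$ nodes. The number of nonzeros per row and column is bounded independently of $N$.*

*Proof.* Put $\gamma=\alpha\eta/(40q)$ and $d=\lfloor\gamma M\rfloor$. For large $M$ we have $d\ge2$ and $4qd\le\Delta$.

*The matrix.* A *block* has the $rq$ rows of the system. For each pattern it has $M^2$ identical columns, with nonzeros in the rows of that pattern. Take $T$ blocks. For each two consecutive blocks, add $M+1$ *linking columns* that meet all rows of both. Call the result $H$, and let $W=\Theta(T)$ be its number of edges.

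Let $\ell_i$ be the number of distinct indices in test $i$. Lemma 2.5(b) gives $\ell_i\ge q-1$. For large $T$, apply Lemma 2.1 with

$$D=M^2\sum_i\ell_i\ \ge\ M^2m(q-1).$$

*There is no solution.* Consider an assignment of volume at most $M$. Every block has an uncut row, and every group of linking columns has an uncut member. So all uncut rows of $H$ have one colour, say red.

An edge of $H$ that does not touch $R$ joins a cut row to a cut column or to a blue column. There are at most $M^2$ edges of the first kind. A blue column has all its rows cut, so it is not a linking column. Summing Lemma 2.5(a) over the blocks, at most $q^3M=m/2$ patterns have all their rows cut. Hence

$$e(R)\ge W-M^2-M^2qm/2>W-D+1\ge K,$$

and the assignment is not balanced.

*Nodes that cannot be pruned.* Colour the padding edges so that $p_R$ are red and $p_B$ are blue, with

$$W-D+p_R\le K,\qquad D+p_B\le K. \tag{4}$$

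This is possible because $W-D\le K$, $D\le K$ and $N\le2K$. Call a partial assignment *open* if:

- it agrees with these colours on the padding;
- it assigns fewer than $T$ vertices of $H$, none of them blue;
- it cuts at most $M-r-4$ vertices.

An open partial assignment leaves some block untouched. For $x\in\mathbb F_q^r$, extend it to an assignment $\sigma_x$ as follows. In the untouched block, cut the rows $(v,x_v)$, and colour the columns of pattern $(i,a,b)$ blue whenever (2) holds. Colour all other unassigned vertices of $H$ red, and give the padding its chosen colours.

Every $\sigma_x$ is a consistent extension of volume $|C_0|+r$. A passed test determines $(a,b)$ uniquely, so

$$e(B)=p_B+M^2\sum_i\ell_i\pi_i(x),\qquad e(R)=W+p_R-e_C-M^2\sum_i\ell_i\pi_i(x).$$

Here $e_C$ is the number of edges inside $C$. It does not depend on $x$, because a linking column meets either all rows of the block or none. By (4), every constraint function, evaluated at $\sigma_x$, has the form

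$$c_0+\sum_ic_i\,(1-\pi_i(x))\quad\text{with }c_0\ge0. \tag{5}$$

The state of each vertex depends on at most $q$ coordinates of $x$. We may therefore define $\tilde{\mathbb E}f=\Lambda[f(\sigma_x)]$ for $\deg f\le4d$. By Lemma 2.6, each constraint factor in $\tilde{\mathbb E}[f^2g_1\cdots g_j]$ may be replaced by its constant $c_0$ from (5), and what remains is nonnegative. So $\tilde{\mathbb E}$ is a level-$d$ solution with $\tilde{\mathbb E}|C|\le M-4$. By Proposition 2.3, the combinatorial bounds do not prune either. Thus an open node is never a leaf.

*Counting nodes.* Let $J\subseteq\{1,\dots,T-1\}$ have size $M-r-4$, and walk down from the root. At a padding vertex, follow its chosen colour. At the $j$th branching on a vertex of $H$, follow the cut child if $j\in J$ and the red child otherwise. Stop after the last cut.

All nodes on this walk are open, so the walk exists. Different sets $J$ lead to different nodes. The tree therefore has at least $\binom{T-1}{M-r-4}$ nodes. Finally, $N=\Theta(T)$, and $M-r-4\ge(1-\eta)M$ for large $M$. ∎

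### 2.3 Limits for arbitrary algorithms

For algorithms outside this model, we compare bipartitioning with a standard problem, known in database theory as computing the size of a join.

> **$k$-Variable Counting**
> **Input:** A finite domain and, for some nonempty subsets of $k$ variables, a table of allowed tuples. The size $n$ is the domain size plus the total number of tuples.
> **Output:** The number of ways to give the variables values that satisfy every table.

Let $\tau(k)$ be the infimum of all $c$ for which this can be solved in time $O(n^c)$. Adding a dummy variable shows that $\tau(k)\le\tau(k+1)$. Trying all values of one variable shows that $\tau(k+1)\le\tau(k)+1$.

The next construction is a linear-size, counting version of the reductions in [9, 10, 12]. For a hypergraph, let $a_i$ be the number of $k$-sets of vertices that contain exactly $i$ hyperedges.

**Proposition 2.8.** *Let $k\ge2$. Take a hypergraph with $n\ge4k/(1-\epsilon)$ vertices and $p$ distinct nonempty hyperedges of size at most $k$. Let $L\ge3k2^k$ and $0\le j\le2^k$. We can construct a matrix with $O(nL+p)$ nonzeros that has exactly $\sum_{i\ge j}c_{ij}a_i$ balanced assignments of volume at most $k$. The $c_{ij}$ are positive integers computable in polynomial time.*

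*Proof.* Create a *main row* for each vertex, with $L$ private columns. Add $k+1$ *full columns* that meet all main rows. Let $h$ be the maximum of 2 and the largest hyperedge size. For each hyperedge, add a column that meets its main rows, together with enough private rows to give this column exactly $h$ nonzeros. Call this column and its private rows a *piece*.

The resulting graph has $W\ge nL$ edges. Apply Lemma 2.1 with $D=kL+jh\le2kL$.

In an assignment of volume at most $k$, some full column is uncut. So the uncut main rows have one colour, say red. Suppose fewer than $k$ main rows are cut. The private columns of cut rows account for at most $(k-1)L$ edges that avoid $R$. Pieces with all their main rows cut account for at most $k2^k$. The remaining cut vertices account for at most $k^2$. The total is less than $D-1$, so the assignment is unbalanced.

Hence $C$ consists of $k$ main rows. Suppose it contains $i$ hyperedges. Then $G-C$ consists of the padding, $kL$ private columns, $i$ pieces, and one component that touches $W-kL-ih$ edges. This component fits within $K$ exactly when $i\ge j$. In that case we get a balanced assignment by making it red, making those private columns and pieces blue, and distributing the padding.

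The number $c_{ij}$ of balanced colourings depends only on the numbers of edges touched by the components. It is computed by the usual dynamic program for subset sum. ∎

**Theorem 2.9.** *Fix $\epsilon$ and $k\ge2$, and let $c\ge1$.*

*(a) If the balanced assignments of volume at most $k$ can be counted in time $O(N^c)$, then $\tau(k)\le c+O(1)$.*

*(b) If their existence can be decided in time $O(N^c)$, then $k$-cliques in $n$-vertex graphs can be detected in time $O(n^{2c})$. This also holds if we only ask for an extension of a partial assignment that is supplied with a packing bound of value $k$. In particular, that question is W[1]-hard in $k$.*

*Proof.* (a) Running the counting algorithm for $j=0,\dots,2^k$, with $L=3k2^k$, gives a triangular linear system that determines all $a_i$.

Given a constraint problem with $s$ tables, take the variable–value pairs as vertices and the allowed tuples as hyperedges. Add $\lceil4k/(1-\epsilon)\rceil$ isolated vertices. The solutions are the $k$-sets that contain a value of every variable and exactly $s$ hyperedges. Inclusion–exclusion over the omitted variables obtains their number from the values $a_s$ of $2^k$ induced subhypergraphs. Every matrix used has size linear in that of the input.

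(b) Apply Proposition 2.8 to the graph, with $j=\binom k2$ and $L=3k2^k+k(n+k)$. The matrix has $O(n^2)$ nonzeros, and it has a solution exactly when the graph has a $k$-clique. No solution cuts a full column, so by symmetry we may mark one full column red.

Now take the main rows as the sets $V_i$, each with all its uncoloured edges. These stars cover all remaining edges outside the padding, and each has between $L+k$ and $L+k+n$ edges. Any $k-1$ stars have fewer than $D-1$ edges, and any $k$ stars have at least $D$. So this packing bound equals $k$. ∎

## 3 Exact algorithm

Fix a partial assignment and put $k=M-\lambda$. If $k<0$ there is no solution. We also assume $M\ge2$, since smaller values are handled by enumeration. We will reduce the problem to counting with $k+1$ variables, and then bound the cost of that task.

### 3.1 Using the flow bound

A *separation* of $G$ is a pair $(X,Y)$ with $X\cup Y=V$ and no edge between $X\setminus Y$ and $Y\setminus X$. Its *order* is $|X\cap Y|$. In a rooted tree decomposition, the *adhesion* of a bag is its intersection with the parent bag. The root has empty adhesion.

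**Theorem 3.1** (Cygan et al. [13, Theorem 1.2]). *In time $2^{O(M\log M)}|V|^{O(1)}$ one can compute a rooted tree decomposition whose adhesions have size at most $M$, with the following property. For every bag $\beta$, every $1\le i\le M$ and every separation $(X,Y)$ of order at most $i$, either $|X\cap\beta|\le i$ or $|Y\cap\beta|\le i$.*

After contracting nested bags, the decomposition has $O(N)$ nodes. Call a bag *large* if it has more than $2M$ vertices. A solution gives all but $M$ vertices of a large bag the same colour. We show that the flow paths locate all but $k+1$ of these exceptions.

Fix $\lambda$ disjoint paths: the $\varphi$ flow paths, and the vertices of $C_0$ viewed as one-vertex paths.

**Definition 3.2.** Let $\beta$ be a large bag. Follow each flow path from its end next to $B_0$, and stop at its $(M+1)$th vertex in $\beta$ or at its other end. These portions, together with the one-vertex paths, are the *segments*. The *red anchors* of $\beta$ are:

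- the vertices of its adhesion;
- the vertices of $\beta$ on a segment;
- the neighbours of each component of $G-\beta$ that meets a segment.

The *blue anchors* are defined by starting from the other ends.

Each component of $G-\beta$ has all its neighbours in one adhesion. Each segment meets at most $M+1$ components. So there are $O(M^3)$ anchors.

A map from vertices to states is *tame* on a large bag $\beta$ if there is a colour $\chi\in\{\text{red},\text{blue}\}$ such that at most $M$ vertices of $\beta$ have a state other than $\chi$, and at most $k+1$ of these are not $\chi$-anchors. The colour $\chi$ is then unique. On the other bags, every map is tame.

**Lemma 3.3.** *Every extension $(R,B,C)$ of volume at most $M$ is tame on every bag.*

*Proof.* Let $\beta$ be large, and apply Theorem 3.1 to $(R\cup C,B\cup C)$. By symmetry, assume that $S=\beta\setminus R$ has at most $M$ vertices. Let $Z$ be the set of red anchors.

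Every segment contains a cut vertex. Indeed, its first vertex is not red. It also contains a vertex that is not blue, since it contains $M+1$ vertices of $\beta$, or ends next to $R_0$, or is a vertex of $C_0$.

There are at least $|S|-1$ disjoint paths from $S$ to $\beta\setminus S$. Otherwise, Menger's theorem gives a separation of order at most $|S|-2$ with $S$ on one side and $\beta\setminus S$ on the other. This contradicts Theorem 3.1 for $i=|S|-1$. Shorten the paths so that they have no inner vertex in $\beta$. Each starts outside $R$ and ends in $R$, so it has a cut vertex before its end.

At least $|S\setminus Z|-1$ of these paths start outside $Z$. The first vertex of such a path lies on no segment. Its inner vertices lie in a component of $G-\beta$ that has a neighbour outside $Z$, so they lie on no segment either. The cut vertices on these paths and on the segments are therefore all distinct. This gives $|S\setminus Z|-1+\lambda\le M$. ∎

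### 3.2 Counting over the decomposition

**Proposition 3.4.** *The balanced extensions of volume at most $M$ can be counted in time $O(N^{\tau(k)+O(1)})$.*

*Proof.* *Weights.* For an arbitrary map from $V$ to the three states, let $\nu$ count its red–blue edges and its disagreements with the partial assignment. Put $Q=3N+1$ and $z=3^{|V|}+1$, and give the map the weight

$$z^{\,|C|+Q\,e(R)+Q^2e(B)+Q^3\nu}.$$

This weight has $N^{O(1)}$ bits. It is a product of positive integers, one for each vertex and each edge. We compute the total weight of the maps that are tame on all bags. Its digits in base $z$ count these maps by $(|C|,e(R),e(B),\nu)$. By Lemma 3.3, they contain the answer.

*Tables.* Allocate each vertex and edge to one bag that contains it. Consider a node $t$ and a state $a$ of its adhesion. Let $F_t(a)$ be the sum over all extensions of $a$ to the bags of the subtree of $t$ that are tame on these bags, using the weight factors allocated there.

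We have $F_t(a)>0$. To see this, extend $a$ by red. In every bag of the subtree, the exceptions then lie in the adhesion, so they are anchors.

The value $F_t(a)$ is a sum, over tame states of the bag $\beta$ of $t$, of a product of $O(N)$ positive factors. These factors are the allocated weights and the tables of the children. Each depends on at most $M$ vertices, which we call its *scope*.

If $\beta$ is not large, we enumerate its states. Otherwise we enumerate the colour $\chi$, the states of the anchors consistent with $a$, and the number $j\le k+1$ of further exceptions. We keep only choices with at most $M$ exceptions in total. The number of choices depends only on $M$.

*A sparse expansion.* Let $U$ consist of all pairs of a non-anchor vertex of $\beta$ and a state other than $\chi$. For a set $X\subseteq U$ on distinct vertices, let $P(X)$ be the product of all factors when $X$ describes the further exceptions. We need $\sum_{|X|=j}P(X)$. Define

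$$g(X)=\prod_{X'\subseteq X}P(X')^{(-1)^{|X\setminus X'|}}.$$

Möbius inversion gives $P(X)=\prod_{X'\subseteq X}g(X')$. A factor cancels from $g(X)$ whenever some vertex of $X$ lies outside its scope. Hence $g(X)=1$ except for $O(N)$ sets $X$, which we can list.

For a tuple $u$ of elements of $U$ on distinct vertices, put $h(u)=g(u)-1$. Put $h(u)=-1$ for a pair on the same vertex, and $h(u)=0$ for a longer tuple with a repeated vertex. Then $h$ is nonzero on $O(N)$ tuples, and

$$\sum_{|X|=j}P(X)=\frac{P(\emptyset)}{j!}\sum_{u\in U^j}\ \prod_{\emptyset\ne I\subseteq[j]}\bigl(1+h(u_I)\bigr). \tag{6}$$

*Removing the weights.* Expanding the product in (6) gives a constant number of sums of the form $\sum_u\prod_{I\in\mathcal I}h(u_I)$. After we clear a common denominator, each is an integer with $O(N^{O(1)})$ bits. By Chinese remaindering, it suffices to compute it modulo $O(N^{O(1)})$ primes of $O(\log N)$ bits.

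For each prime, write the residues of the table entries in binary and expand the product once more. This leaves $O((\log N)^{2^j})=O(N)$ sums whose factors take only the values 0 and 1. Each is an instance of $j$-Variable Counting of size $O(N)$.

There are $O(N)$ values $F_t(a)$ to compute, and $\tau(j)\le\tau(k)+1$. ∎

### 3.3 Solving the counting problem

The last step combines the three-way split of Nešetřil and Poljak [22] with the degree threshold of Alon, Yuster and Zwick [23]. For cliques in sparse graphs, this combination is known [24]. Fritsch et al. [25] study related sparse constraint problems. Here we need a bound that holds for all patterns and arities.

**Proposition 3.5.** $\tau(k)\le\omega k/6+O(1)$.

*Proof.* Fix $w>\omega$. We allow a factor $n^{w/6}\ge n^{1/3}$ in the running time for each variable.

*Large tables.* While some table has at least three unfixed variables, branch over its tuples and fix these variables. This costs at most $n^{1/3}$ per variable. Afterwards every table involves at most two variables. Intersect tables on the same variables, and call two variables *adjacent* if they share a table.

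*Heavy and light variables.* A value of a variable is *heavy* if it occurs for that variable in more than $\sqrt n$ tuples of some table, and *light* otherwise. Branch on which variables take heavy values.

A heavy variable has $O(\sqrt n)$ possible values. Once a light variable is fixed, each neighbour has at most $\sqrt n$ possible values. So a star of $p\ge2$ variables with a light centre has at most $n\cdot n^{(p-2)/2}=n^{p/2}$ joint values, and we can enumerate them.

*Isolated light variables.* Let $I$ be the set of light variables with no light neighbour. Take a maximum matching between $I$ and the heavy variables. By König's theorem, this bipartite graph has a vertex cover that consists of one end of each matching edge. Write it as $I'\cup H'$, where $I'\subseteq I$ and $H'$ is heavy.

All neighbours of $I\setminus I'$ lie in $H'$, and $|I\setminus I'|\ge|H'|$. Branch over the $O(n^{|H'|/2})$ values of $H'$. The variables of $I\setminus I'$ are then independent, and we multiply their numbers of values. This step costs at most $n^{1/4}$ per removed variable.

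*Matrix multiplication.* The remaining $k'$ variables can be partitioned into heavy singletons and stars with light centres and at least two variables. Indeed, the light variables outside $I$ induce a graph without isolated vertices, which has a spanning forest of such stars. Each variable of $I'$ forms a star with its matching partner.

List the variables part by part, and split the list into three intervals of length at most $\lceil k'/3\rceil$. At most two stars are split. Branch over the values of their centres, at cost $n^2$. Each interval now has $O(n^{k'/6+1/2})$ joint values.

Every table involves at most two intervals. The number of solutions is therefore the trace of a product of three 0/1 matrices of that order. It can be computed in time $O(n^{wk'/6+O(1)})$. Letting $w$ tend to $\omega$ completes the proof. ∎

**Theorem 3.6.** *Fix $\epsilon\in[0,1)$ and $M\ge2$.*

*(a) Given a partial assignment with $\lambda=|C_0|+\varphi\le M$, we can count its balanced extensions of volume at most $M$, and find one if it exists, in deterministic time*

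$$O\!\left(N^{\omega(M-\lambda)/6+O(1)}\right).$$

*(b) The optimal exponent for counting all balanced assignments of volume at most $M$ differs from $\tau(M)$ by at most an absolute constant.*

*Proof.* Propositions 3.4 and 3.5 give the count in (a). To find a solution, assign the vertices one at a time, keeping the count positive. By Menger's theorem, $\lambda$ is the minimum volume of an extension when balance is ignored. So $\lambda$ never decreases during this process.

Part (b) follows from Theorem 2.9(a), and from Proposition 3.4 applied to the empty partial assignment. ∎

## 4 Conclusions and future work

For large fixed volume, red/blue/cut branching has almost the worst-case exponent of exhaustive enumeration. Neither a better branching order nor a sum-of-squares relaxation of level $\lfloor\gamma M\rfloor$ changes this. A different method reduces the coefficient of $M$ from 1 to less than $0.4$.

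The two bounds of [2] also turn out to differ in kind. When the flow bound reaches $M$, the remaining problem can be solved with an exponent independent of $M$. When the packing bound reaches $M$, the remaining problem still contains $M$-Clique.

These results have limits. Theorem 2.7 concerns the search trees of Definition 2.2. It does not cover symmetry reduction or the reuse of solved subproblems, and its matrices suggest that both are worth trying. Our algorithm has large constants, and we have not implemented it.

Finally, we have identified the optimal exponent only for counting. For the decision problem it lies between half the exponent of $M$-Clique and $\tau(M)+O(1)$. Whether deciding is easier than counting remains open.
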